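# Replaying the Feedback Loop: Near-√T Regret Against Every Lipschitz Policy in Contracting Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions that change a population also change the rewards available later. Square-root regret guarantees for this problem rely on additional structure, such as gradient domination or a known form of the response. We show that a nearly square-root rate needs neither, provided the unknown response is a deterministic contraction and the mean reward is Lipschitz. On one trajectory without resets, with actions in a compact Euclidean set, a single algorithm attains $T^{1/2+o(1)}$ expected regret against all policies whose action densities satisfy a fixed Lipschitz bound. These policies may observe the whole population, need no parameterization, and need not be ergodic. The algorithm chooses actions directly by replaying sequences from a random dictionary, and its only feedback is the reward.

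With $\mathsf A$ actions and contraction factor $q$, the regret is at most $\sqrt T\exp(O((\log T)^\gamma\log\log T))$, where $\gamma=\log\mathsf A/\log(\mathsf A/q)$. No smaller exponent is valid for all Lipschitz bounds. When $\mathsf Aq^4>1$, we also prove that no method can identify a near-optimal policy at the corresponding rate.

## 1 Introduction

In performative problems, a deployed decision alters the distribution from which later data are drawn (Perdomo et al., 2020). When the population adjusts gradually, the decision maker controls a dynamical system whose state is a distribution (Brown et al., 2022). Usually the dynamics are unknown and the state is seen only through samples.

Chen, Tang, Fang, and Hanasusanto (2026) formulate this problem as average-reward learning on one continuing trajectory. Their benchmark is the best policy in a smooth parametric class that maps a sample batch to an action. They obtain $\tilde O(\sqrt T)$ regret by policy gradients under a uniform Poisson inverse bound and exact gradient domination. The latter condition excludes suboptimal stationary points. It depends on the unknown environment, and any fixed error in it adds a linear term to their bound.

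There are two natural ways to avoid such a condition. One can search the policy class globally, or one can learn the optimal control of the population. Known guarantees for these approaches have regret exponents that approach one as the dimension of the class or of the state space grows (Kar and Singh, 2024; Ortner and Ryabko, 2012). This leads to our question:

*Can a learner earn the reward of the best feedback policy at a nearly square-root rate, with no condition on the optimization landscape and no limit on the dimension of the policy class?*

We answer yes for contracting responses and Lipschitz policies. The starting point is that the response is deterministic once the actions are fixed. Observations and policy randomization only determine which action sequence is played. Repeating a sequence therefore reproduces its mean rewards, up to a short transient. A learner can replay good sequences without knowing which policy would have produced them.

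The first obstacle is the number of sequences. Rewards depend appreciably on the last $\Theta(\log T)$ actions, which gives a number of patterns that can be an arbitrarily large power of $T$. Lipschitz policies, however, cannot concentrate on arbitrary patterns. We show that one explicit distribution dominates the short action sequences of all such policies, up to a factor $T^{o(1)}$.

The second obstacle is joining short sequences. Each arbitrary junction can lose a constant amount of reward, which would leave almost linear regret. We cut a policy's trajectory at random times where its future depends on little of its past. The pieces can then be replaced by dictionary entries while preserving the joint law of every two neighbors.

Our contributions are as follows:

- **Near-square-root regret against all Lipschitz policies.** Under contraction and Lipschitz rewards, one algorithm has regret $T^{1/2+o(1)}$ for every fixed Lipschitz bound on the comparators' action densities (Theorem 7.2). It needs none of the structural constants. With finitely many actions and contraction in total variation, the benchmark includes every measurable policy that acts on a batch of fixed size (Corollary 7.3).
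- **A matching exponent.** With finitely many actions, the factor multiplying $\sqrt T$ is at most $\exp((\log T)^{\gamma+o(1)})$. For every $\gamma'<\gamma$, some Lipschitz bound forces a factor of at least $\exp((\log T)^{\gamma'})$ (Theorem 8.1).
- **A separation from policy search.** When $\mathsf Aq^4>1$, the worst-case value gap of any policy that a learner outputs is polynomially larger than our average regret (Theorem 8.3). The rate therefore cannot be obtained by finding near-optimal policies.

Our theorem and that of Chen et al. (2026) are not nested. Their result permits noncontracting responses, keeps the learner inside the prescribed class, and has only logarithmic overhead. Ours removes the gradient-domination and Poisson conditions and, with finitely many actions, competes with all their policy classes at once. It concerns the asymptotic rate, and its constants can be large.

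## 2 Related Work

**Performative prediction and stateful control.** Brown et al. (2022) study retraining with a stateful response. Ray et al. (2022) and Izzo et al. (2022) optimize the long-run loss of a fixed deployment. Jagadeesan et al. (2022) prove regret bounds without convexity in the stateless model. For sequential control, Brown et al. (2024) use local controllability, and Chen and Hanasusanto (2026) use known feature maps. We adopt the interaction model of Chen et al. (2026), which is the closest work.

**Competing with a policy class.** Kar and Singh (2024) obtain average-reward regret $\tilde O(T^{(d_z+1)/(d_z+2)})$ under uniform ergodicity, where $d_z$ is a zooming dimension of the policy class. Other methods share trajectories among policies (Kearns et al., 1999; Papini et al., 2019; Jia et al., 2023). They pay for evaluating the class uniformly. Hu and Wager (2023) give minimax rates for off-policy evaluation with hidden states. Our learner evaluates no policy.

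**Deterministic systems and bandits.** Ortner (2010) learns finite deterministic MDPs by playing optimistic cycles. Lattimore (2015) shifts confidence indices to obtain different regret bounds against different arms. Our learning rule combines these two ideas. Sampling candidates from a reservoir goes back at least to Berry et al. (1997). Approximating optimal invariant laws by periodic orbits is studied by Bressaud and Quas (2007). The new step here is to show that a small random graph captures the value of every Lipschitz policy.

**Universal coding and regeneration.** Our dictionary uses the classical add-one code for Markov sources; see Merhav and Feder (1998). The exponent $\gamma$ has the form of the log-loss exponent for Lipschitz experts (Bilodeau et al., 2020). Representing a long-memory process by a random look-back depth is due to Kalikow (1990). Related regeneration constructions appear in Lalley (1986) and Comets et al. (2002). Simulating a distribution by selecting an entry from a random list is standard in information theory (Harsha et al., 2010). We prove the versions of these tools that we need.

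## 3 Problem Formulation

Consider a platform whose promotions gradually change the habits of its users. A feedback policy surveys users each day and chooses a promotion from the responses. We ask whether the platform can match every such policy while observing only its own revenue.

**Interaction model.** The population $\mu_t$ lies in a set $\mathcal D$ of probability distributions. This set carries a metric $d$, such as the Wasserstein distance $W_1$ or total variation, and has diameter at most $D>0$. We place no restriction on its dimension.

Actions lie in a compact set $\mathcal A\subseteq[0,1]^s$, with the sup-norm distance and a known reference probability measure $da$. In the *finite case*, there are $\mathsf A\ge2$ actions, identified with unit vectors, and $da$ is uniform. Distinct actions are then at distance one.

At time $t$, the learner chooses $A_t\in\mathcal A$ and observes a reward $R_t\in[0,1]$. Given the past and $A_t$, the reward has mean $r(\mu_t,A_t)$. The population then moves to
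$$\mu_{t+1}=F(\mu_t,A_t).$$
The maps $F,r$ and the initial population $\mu_0$ are unknown. There are no resets.

**Assumption 1** (Contracting environment). *The reward is measurable in the action. There are constants $q\in(0,1)$ and $L_a,L_r<\infty$ such that*
$$d(F(\mu,a),F(\mu',a'))\le q\,d(\mu,\mu')+L_a|a-a'|,\qquad |r(\mu,a)-r(\mu',a)|\le L_r\,d(\mu,\mu').$$

Contraction is required only when the same action is applied to both populations. Under feedback, the system may be periodic, mix arbitrarily slowly, or have several invariant laws. Some condition of this kind is necessary. If $q=1$ were allowed, the first action could select between two absorbing populations with unknown rewards.

**Comparator policies.** For $\ell>0$, let $\Pi_\ell$ contain all conditional densities $p(a\mid\mu)$, relative to $da$, such that
$$|p(a\mid\mu)-p(a'\mid\mu')|\le\ell\,\big(d(\mu,\mu')+|a-a'|\big).\tag{1}$$
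These policies see the population itself, and their densities may vanish.

A *batch policy* draws its action from $\pi(\cdot\mid\hat\mu_t)$, where $\hat\mu_t$ is the empirical distribution of $m$ fresh samples from $\mu_t$. Its populations and actions have the same law as those of $p(a\mid\mu)=\mathbb E\,\pi(a\mid\hat\mu)$.

**Proposition 3.1** (Batch policies are Lipschitz). *The induced policy belongs to $\Pi_\ell$ in each of the following cases.*

1. *$d=W_1$, and $\pi$ satisfies (1) as a function of the action and the empirical distribution.*
2. *$d=W_1$, the action set is finite, $\mathrm{TV}(\pi(\cdot\mid\xi),\pi(\cdot\mid\zeta))\le L_\pi W_1(\xi,\zeta)$, and $\ell=\mathsf A\max\{1,L_\pi\}$.*
3. *$d$ is total variation, the action set is finite, $\pi$ is any measurable policy, and $\ell=\mathsf Am$.*

*Proof.* Coupling the samples in pairs gives $\mathbb EW_1(\hat\mu,\hat\mu')\le W_1(\mu,\mu')$, which handles the population argument in the first two cases. For the third, use $\mathrm{TV}(\mu^{\otimes m},\mu'^{\otimes m})\le m\,\mathrm{TV}(\mu,\mu')$. In the finite case a density is $\mathsf A$ times a probability, so it is $\mathsf A$-Lipschitz in the action. ∎

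The second case is the observation bound (12) of Chen et al. (2026), up to the scale of the action metric.

**Objective and regret.** Write $\mathbb E^p_\mu$ for expectation under policy $p$ started at $\mu$. Define
$$V_T(\ell)=\sup_{p\in\Pi_\ell}\ \sup_{\mu\in\mathcal D}\ \mathbb E^p_\mu\sum_{t=0}^{T-1}r(\mu_t,A_t),\qquad \mathrm{Reg}_T(\ell)=V_T(\ell)-\sum_{t=0}^{T-1}R_t.\tag{2}$$
Suppose $p\in\Pi_\ell$ has stationary reward $J$ under some invariant law. Averaging the initial population over that law gives $TJ\le V_T(\ell)$. A bound on (2) therefore also bounds average-reward regret.

The *structural constants* are $q,D,L_a,L_r,\ell,s$ and, in the finite case, $\mathsf A$. In Sections 4–7, Assumption 1 is in force, and implicit constants and the phrase "large $T$" depend only on the structural constants. In the finite case, set
$$\beta=\frac{\log\mathsf A}{\log(1/q)},\qquad \gamma=\frac{\beta}{\beta+1}=\frac{\log \mathsf A}{\log(\mathsf A/q)}.$$
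The quantity $\beta$ acts as a dimension: about $\epsilon^{-\beta}$ action histories are needed to describe the population to accuracy $\epsilon$.

## 4 A Universal Law for Action Words

A *word* is a finite sequence of actions. We write $F_w(\mu)$ for the population reached by playing $w$ from $\mu$. This section constructs one distribution on words that covers every policy in $\Pi_\ell$.

### 4.1 Covering at a fixed resolution

For $k\ge1$, intersect $\mathcal A$ with the dyadic cubes of side $2^{-k}$. Call the pieces of positive measure *cells*. They contain almost every action. Their number is $N_k\le2^{sk}$ and their largest diameter is $\delta_k\le2^{-k}$. In the finite case, $N_k=\mathsf A$ and $\delta_k=0$. Put
$$\rho_k=Dq^k+\frac{L_a\delta_k}{1-q},\qquad \varepsilon_k=\ell(\rho_k+\delta_k).$$
By Assumption 1, the cells of the last $k$ actions determine the population to within $\rho_k$.

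Define a law $Q_{k,h}$ on words of length $h$ as follows. Choose the first $k$ cells independently and uniformly. Afterwards, if the last $k$ cells form the string $u$, choose cell $c$ with probability
$$\frac{n_{u,c}+1}{n_u+N_k}.$$
Here $n_{u,c}$ counts the earlier occurrences of $c$ after $u$ in this word, and $n_u=\sum_cn_{u,c}$. Finally, draw each action from $da$ conditioned on its cell.

Let $P^p_{\mu,h}$ be the law of the first $h$ actions of $p$ started at $\mu$.

**Lemma 4.1** (Uniform coverage). *For all $p\in\Pi_\ell$, $\mu\in\mathcal D$, and $h\ge k\ge1$,*
$$P^p_{\mu,h}\le K_{k,h}\,Q_{k,h},\qquad K_{k,h}=e^{h\varepsilon_k}\,N_k^k\,(h+1)^{N_k^{k+1}}.$$

The proof is in Appendix A.1. The first factor is the cost of approximating the policy by a Markov rule on cells. The other factors are the cost of not knowing that rule.

### 4.2 Mixing over resolutions

For a horizon $T\ge16$, set
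$$n=\lceil\log T\,\log\log T\rceil.$$
Then $q^n$ decays faster than every power of $T$, whatever the value of $q$. Let $Q$ be the mixture of the laws $Q_{k,h}$, with $k$ uniform on $\{1,\dots,n\}$ and $h$ independently uniform on $\{n+1,\dots,3n\}$. This law depends only on $T$ and the action space.

Define
$$\psi(T)=\begin{cases}(\log T)^\gamma\log\log T&\text{in the finite case},\\ (\log T)\,e^{-c_0\sqrt{\log\log T}}&\text{in general},\end{cases}\tag{3}$$
where $c_0>0$ is sufficiently small in terms of $q$ and $s$. In both cases $\psi(T)=o(\log T)$.

**Lemma 4.2** (Choice of resolution). *For large $T$, there is $k=k(T)\le n$ such that $\varepsilon_k\to0$ and $K:=2n^2K_{k,3n}$ satisfies $\log K=O(\psi(T))$. Moreover,*
$$P^p_{\mu,h}\le KQ\qquad\text{for all }p\in\Pi_\ell,\ \mu\in\mathcal D,\ n<h\le3n.\tag{4}$$

The proof is in Appendix A.2. We fix these values of $k$ and $K$ for the analysis and write $\varepsilon=\varepsilon_k$. The learner does not use them.

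## 5 Cutting a Trajectory into Independent Blocks

Coverage describes one word at a time. To reproduce a policy's reward, we also need the dependence between consecutive words. The Markov approximation is too coarse for this purpose, because its error $\varepsilon$ is much larger than $T^{-1/2}$. We use an exact representation instead.

### 5.1 Random look-back depths

For $t\ge2n$ and $0\le j\le n$, the *view* $I_{t,j}$ lists the last $j$ actions before time $t$ and the cells of the $k$ actions preceding those.

**Lemma 5.1** (Random look-back). *Let $p\in\Pi_\ell$ and $\varepsilon<1$. The actions of $p$ at times $t\ge2n$ can be generated as follows. Draw independent depths $H_t\in\{0,\dots,n,\infty\}$ with*
$$\Pr(H_t>j)=\varepsilon q^j,\qquad 0\le j\le n.$$
*If $H_t=j<\infty$, draw $A_t$ from a density $p_j(\cdot\mid I_{t,j})$ that depends only on the view. If $H_t=\infty$, draw it from a density that may depend on the entire past.*

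The proof is in Appendix B.1.

### 5.2 Blocks and their types

Most depths are zero. There are therefore many times beyond which no later decision looks back, except to read $k$ cells. We cut the trajectory at such times. The *type* of a piece records the offsets of its two endpoints from a fixed grid and the $k$ cells before each endpoint.

**Proposition 5.2** (Block decomposition). *Let $T$ be large, and run $p\in\Pi_\ell$ from any population for $T$ steps. There is an event $G$ with $\Pr(G)\ge1-1/T$ on which the action sequence contains consecutive blocks $W_1,\dots,W_B$, where $B=\lfloor T/(2n)\rfloor-2$. Their lengths lie in $(n,3n)$, and $W_2,\dots,W_B$ cover all but at most $9n$ steps.*

*The blocks have random types $\tau_b$ in a set of size at most $K$. There are word laws $\Lambda_\tau$ with the following properties under $\widetilde\Pr=\Pr(\cdot\mid G)$.*

1. *Given all types, the blocks are independent and $W_b\sim\Lambda_{\tau_b}$. The type of a block determines its length.*
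2. *Each $\kappa_\tau:=\|d\Lambda_\tau/dQ\|_\infty$ is finite, and for all $b<B$ and all types $\tau,\tau'$,*
$$\widetilde\Pr(\tau_b=\tau,\ \tau_{b+1}=\tau')\,\kappa_\tau\kappa_{\tau'}\le2K^2.\tag{5}$$

The proof is in Appendix B.2.

Conditioning on a rare type can make $\kappa_\tau$ very large. This happens, for example, when a slowly mixing policy passes between two long-lived regimes. Inequality (5) says that pairs of types that are hard to sample are also rarely needed. This balance replaces a mixing or Poisson assumption.

## 6 Simulating Policies with a Random Dictionary

Draw two independent lists $u_1,u_2,\dots$ and $v_1,v_2,\dots$ of independent words from $Q$. Let $M=\lceil\sqrt T\rceil$. The *dictionary graph* $\mathcal G$ has the first $M$ entries of each list as its vertices. It contains the edges $u_i\to v_j$ and $v_j\to u_i$ exactly when $ij\le M$. Thus it has at most $2M(1+\log M)$ edges.

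A step $e$ from a word $w$ to a word $w'$ means playing $w'$ immediately after $w$. Let $|e|$ be the length of $w'$. Let $f_e=f(w,w')$ be the total mean reward from playing $w'$ starting at $F_w(\mu_0)$, so that $0\le f_e\le|e|\le3n$.

Every word is longer than $n$. Hence, whatever preceded $w$, the actual total mean reward during $w'$ differs from $f_e$ by at most
$$\eta:=\frac{L_rDq^n}{1-q}\le\frac1T\qquad\text{for large }T.\tag{6}$$

To favor early dictionary entries, we assign a step between positions $i$ and $j$ the *toll*
$$c_e=\frac{3n\,ij}{M}.$$
Tolls guide the learner and are not deducted from its reward. The value of the dictionary is
$$z=\max\left\{0,\ \max_{\mathcal C}\frac{\sum_{e\in\mathcal C}(f_e-c_e)}{\sum_{e\in\mathcal C}|e|}\right\}\in[0,1],\tag{7}$$
where $\mathcal C$ ranges over the simple directed cycles of $\mathcal G$.

**Theorem 6.1** (One dictionary matches every policy). *For large $T$,*
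$$V_T(\ell)\le T\,\mathbb Ez+21K^4\sqrt T+29n.$$

The proof is in Appendix C.

For each type $\tau$, rejection sampling finds a word with law $\Lambda_\tau$ in each list, at expected position $\kappa_\tau$. We replace the policy's blocks by these representatives, alternating between the lists. Neighboring words keep their joint law, so the expected edge rewards are preserved. The expected toll between two types is proportional to $\kappa_\tau\kappa_{\tau'}$, which is the product controlled by (5).

The representatives depend on the policy, but $z$ does not. No union bound over policies is needed, which is why the size of $\Pi_\ell$ does not enter.

## 7 Learning and Regret

### 7.1 Optimistic cycles

It remains to earn reward at rate $z$ without knowing the edge rewards. The learner keeps a count $x_e$ of the recorded traversals of each edge and their average total reward $\hat f_e$.

---

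**Algorithm 1** Dictionary replay

**Require:** Horizon $T\ge16$; action set $\mathcal A$ with reference measure $da$.

1. Draw the first $M$ words of each list and form $\mathcal G$. Set all $x_e$ and $\hat f_e$ to zero.
2. Set $U_e\leftarrow\hat f_e+3n/\sqrt{\max\{1,x_e\}}$ for every edge.
3. Choose a simple cycle $\mathcal C$ maximizing $\sum_{e\in\mathcal C}(U_e-c_e)\big/\sum_{e\in\mathcal C}|e|$.
4. Set $\lambda\leftarrow\min_{e\in\mathcal C}\max\{1,x_e\}$.
5. Play the word at one vertex of $\mathcal C$ as an unrecorded lead-in.
6. Starting from that vertex, make $\lambda$ laps of $\mathcal C$. Update $x_e$ and $\hat f_e$ after each traversal.
7. Return to line 2. Stop as soon as $T$ interactions have been used.

---

We call one pass through lines 2–6 an *episode*.

**Proposition 7.1** (Learning the dictionary value). *For large $T$, Algorithm 1 uses $O(\sqrt T\log^2T)$ episodes. Conditional on any dictionary,*
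$$Tz-\mathbb E\sum_{t=0}^{T-1}R_t\le O\big(n\sqrt T\log^2T\big).$$

The proof is in Appendix D.1. After $x$ traversals of an edge, optimism has cost $O(n\sqrt x)$, while its tolls have lowered the target by $c_ex$. The difference is $O(n^2/c_e)$. Summing these bounds over the edges gives a product of two harmonic sums.

Line 3 is computationally tractable. Subdividing each edge $e$ into $|e|$ unit edges gives a maximum mean cycle problem of size $\tilde O(\sqrt T)$. Karp's (1978) algorithm solves it in time proportional to the number of vertices times the number of edges. Once the dictionary is drawn, the whole run therefore takes $\tilde O(T^{3/2})$ arithmetic operations.

### 7.2 Expected regret

**Theorem 7.2** (Regret against all Lipschitz policies). *Suppose Assumption 1 holds, and fix $\ell>0$. There is a constant $C$, depending only on the structural constants, such that Algorithm 1 satisfies*
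$$\mathbb E\,\mathrm{Reg}_T(\ell)\le\sqrt T\,e^{C\psi(T)}=T^{1/2+o(1)}$$
*for every $T\ge16$ and every initial population. In particular, in the finite case,*
$$\mathbb E\,\mathrm{Reg}_T(\ell)\le\sqrt T\exp\big(C(\log T)^\gamma\log\log T\big).\tag{8}$$

The proof is in Appendix D.2. Since the algorithm does not depend on $\ell$, one run has this guarantee for all $\ell$ simultaneously. Proposition 3.1 gives the following consequence.

**Corollary 7.3** (Observation-based policies). *Suppose Assumption 1 holds and the action set is finite. Bound (8) holds for regret against each of the following benchmarks.*

1. *For $d=W_1$, the best batch policy that is $L_\pi$-Lipschitz in its observation, over all batch sizes. The constant may depend on $L_\pi$, but not on the batch size or the number of policy parameters.*
2. *For $d$ equal to total variation, the best measurable policy using batches of size $m$. The constant may depend on $m$.*

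*Remark 7.4* (Delayed responses). It suffices that $d(F_w(\mu),F_w(\mu'))\le C_1q^{|w|}d(\mu,\mu')$ for all words $w$, with $C_1\ge1$ and $F$ Lipschitz in the action. The metric $d'(\mu,\mu')=\sup_wq^{-|w|}d(F_w(\mu),F_w(\mu'))$, with the empty word included, then lies between $d$ and $C_1d$ and satisfies Assumption 1.

## 8 Lower Bounds

Fix $\mathsf A\ge2$ and $q\in(0,1)$. The environments in this section satisfy Assumption 1 with $d=W_1$ and $D=L_a=L_r=1$. The lower bounds hold even if the learner knows $F$ and observes the population exactly.

We first show that the exponent in (8) is the smallest one valid for all $\ell$.

**Theorem 8.1** (Sharpness of the exponent). *For every $\gamma'\in(0,\gamma)$, there is $\ell$ with the following property. For all sufficiently large $T$, every learner has an environment in which*
$$\mathbb E\,\mathrm{Reg}_T(\ell)\ge\sqrt T\exp\big((\log T)^{\gamma'}\big).$$

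The proof is in Appendix E.2. In particular, $\tilde O(\sqrt T)$ regret is impossible against this benchmark.

Algorithm 1 plays open-loop schedules, so one might expect it to learn the best schedule. That task has the exponent of a $\beta$-dimensional Lipschitz bandit (Kleinberg et al., 2008) as a lower bound.

**Proposition 8.2** (The best schedule is out of reach). *For all sufficiently large $T$, every learner has an environment in which its expected regret against the best action sequence is $\Omega\big(T^{(\beta+1)/(\beta+2)}/\sqrt{\log T}\big)$.*

The proof is in Appendix E.3.

Nor can the rate be obtained by learning the best Lipschitz policy. Let $J_T(p)=T^{-1}\mathbb E^p_{\mu_0}\sum_{t<T}r(\mu_t,A_t)$.

**Theorem 8.3** (Earning is easier than identifying). *Suppose $\beta>4$, equivalently $\mathsf Aq^4>1$, and let $\ell\ge2$. Every learner that outputs a policy $\hat p\in\Pi_\ell$ after $T$ interactions has an environment in which*
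$$\sup_{p\in\Pi_\ell}J_T(p)-\mathbb EJ_T(\hat p)\ge T^{-2/\beta-o(1)}.$$

The proof is in Appendix E.4.

Since $2/\beta<1/2$, this gap is polynomially larger than the average regret of Algorithm 1. Now apply the theorem to a uniformly chosen iterate of any policy-search method over $\Pi_\ell$. In the worst case, the value gaps of its $T$ iterates sum to at least $T^{1-2/\beta-o(1)}$ in expectation. This exponent tends to one as $q\to1$, while the exponent in Theorem 7.2 stays at one half.

## 9 Conclusion

For a deterministic contracting population with Lipschitz rewards, the reward of the best Lipschitz feedback policy can be earned with $T^{1/2+o(1)}$ regret. Gradient domination, ergodicity, a parametric class, and population samples are all unnecessary for this rate. With finitely many actions, the effective dimension of the population affects only the subpolynomial factor, whose exponent we determine in the worst case over Lipschitz bounds.

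Replay relies on reproducibility, so the proof does not cover random shocks that move the whole population. With continuous actions, it does not cover comparators without a Lipschitz density. It remains open how much of the result survives when contraction holds only on average.

## A Coverage of action words

### A.1 Fixed resolution

*Proof of Lemma 4.1.* Write $N=N_k$, and let $|c|$ be the reference measure of a cell $c$. For each string $u$ of $k$ cells, fix a population $y_u$ that is reached from some population by playing actions in those cells. Define
$$\Gamma(c\mid u)=\frac{\int_cp(a\mid y_u)\,da+\varepsilon_k|c|}{1+\varepsilon_k}.$$
These numbers sum to one over $c$.

Consider a word $a_0,\dots,a_{h-1}$ with cells $c_0,\dots,c_{h-1}$. For $t\ge k$, let $u_t$ be the preceding $k$ cells. Then $d(\mu_t,y_{u_t})\le\rho_k$. By (1), $p(a_t\mid\mu_t)\le p(a\mid y_{u_t})+\varepsilon_k$ for every $a\in c_t$. Averaging over the cell gives
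$$p(a_t\mid\mu_t)\le(1+\varepsilon_k)\,\Gamma(c_t\mid u_t)/|c_t|.$$
For $t<k$, averaging $p(\cdot\mid\mu_t)$ over $c_t$ gives $p(a_t\mid\mu_t)\le(1+\varepsilon_k)/|c_t|$. The density of the word under $P^p_{\mu,h}$ is therefore at most
$$e^{h\varepsilon_k}\,\frac{\prod_{t\ge k}\Gamma(c_t\mid u_t)}{\prod_t|c_t|}.\tag{9}$$

Now let $n_{u,c}$ and $n_u$ be the final counts in the word. The add-one probabilities used after $u$ multiply to
$$\binom{n_u+N-1}{N-1}^{-1}\frac{\prod_cn_{u,c}!}{n_u!}\ \ge\ (h+1)^{-N}\prod_c\Gamma(c\mid u)^{n_{u,c}}.$$
The inequality holds because the binomial coefficient is at most $(h+1)^N$ and a multinomial probability is at most one.

There are $N^k$ strings $u$, and the first $k$ cells have probability $N^{-k}$. The density of the word under $Q_{k,h}$ is thus at least
$$N^{-k}(h+1)^{-N^{k+1}}\,\frac{\prod_{t\ge k}\Gamma(c_t\mid u_t)}{\prod_t|c_t|}.$$
Comparison with (9) proves the lemma. ∎

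### A.2 Choosing the resolution

*Proof of Lemma 4.2.* Each component of $Q$ has weight $1/(2n^2)$, so Lemma 4.1 gives (4) for any $k\le n$. Also,
$$\log K=O\big(n\varepsilon_k+N_k^{k+1}\log n\big).$$

In the finite case, take the smallest $k\ge1$ with $(\mathsf A/q)^k\ge n/\log n$. Then $nq^k\le\mathsf A^k\log n$. Minimality and the identity $\mathsf A=(\mathsf A/q)^\gamma$ give $\mathsf A^k\le\mathsf A(n/\log n)^\gamma$. Since $\varepsilon_k=\ell Dq^k$,
$$\log K=O\big(n^\gamma(\log n)^{1-\gamma}\big)=O\big((\log T)^\gamma\log\log T\big).$$

In general, take $k=\lfloor\sqrt{(\log_2n)/(4s)}\rfloor$. Then $N_k^{k+1}\le2^{2sk^2}\le\sqrt n$. Moreover, $\varepsilon_k=O(\max\{q,1/2\}^k)=O(e^{-2c_0\sqrt{\log n}})$ for sufficiently small $c_0$. Hence
$$\log K=O\big(ne^{-2c_0\sqrt{\log n}}+\sqrt n\log n\big)=O(\psi(T)).$$
In both cases $k\to\infty$, and $k\le n$ for large $T$. ∎

## B Regeneration of the comparator

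### B.1 The look-back representation

*Proof of Lemma 5.1.* For a view $I$ of depth $j$, let $\mathcal D(I)$ contain every population reached, from any starting population, by playing $k$ actions in the listed cells and then the $j$ listed actions. This set has diameter at most $q^j\rho_k$. Along a trajectory, $I_{t,j}$ determines $I_{t,j-1}$, and
$$\mu_t\in\mathcal D(I_{t,j})\subseteq\mathcal D(I_{t,j-1}).$$

Define the lower envelope
$$\underline p_j(a)=\inf_{\mu\in\mathcal D(I_{t,j})}p(a\mid\mu).$$
For fixed cells, it is an infimum of uniformly Lipschitz functions of $a$ and the listed actions, so it is measurable. The envelopes increase with $j$ and are bounded by $p(\cdot\mid\mu_t)$. By (1),
$$\int\underline p_j\,da\ge\alpha_j:=1-\varepsilon q^j.$$

Set $\alpha_{-1}=0$ and $g_{-1}=0$. For $j=0,\dots,n$, define
$$g_j=g_{j-1}+\frac{\alpha_j-\alpha_{j-1}}{\int\underline p_j\,da-\alpha_{j-1}}\,(\underline p_j-g_{j-1}).$$
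The fraction lies in $(0,1]$. By induction, $g_{j-1}\le g_j\le\underline p_j$ and $\int g_j\,da=\alpha_j$, and $g_j$ is a function of $I_{t,j}$ alone. Hence $p_j=(g_j-g_{j-1})/(\alpha_j-\alpha_{j-1})$ is a density determined by that view.

Finally, $p_\infty=(p(\cdot\mid\mu_t)-g_n)/(1-\alpha_n)$ is a density, and
$$p(\cdot\mid\mu_t)=\sum_{j=0}^n(\alpha_j-\alpha_{j-1})\,p_j+(1-\alpha_n)\,p_\infty.$$
The mixture weights do not depend on the past, so the depths can be drawn independently in advance. ∎

### B.2 The block decomposition

*Proof of Proposition 5.2.* Generate the trajectory as in Lemma 5.1.

**Cuts.** Call $t$ a *cut* if $H_{t+i}\le i$ for $0\le i<n$. For $b=1,\dots,B+1$, window $b$ is the interval $[2nb,2n(b+1))$. A window is *good* if all its depths are finite and its first half contains a cut. This event depends only on the depths in that window. Let $G$ be the event that all windows are good.

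Suppose a window has finite depths but no cut in its first half. Then each of the $n$ times $t$ in that half has some $t'\ge t$ in the window with $H_{t'}>t'-t$. A given $t'$ serves at most $H_{t'}$ values of $t$. The depths in the window therefore sum to at least $n$. We have
$$\mathbb E\big[q^{-H_t/2};\,H_t<\infty\big]\le1+\sum_{j\ge1}\varepsilon q^{j-1}q^{-j/2}=1+\frac{\varepsilon}{\sqrt q-q}.$$
By Markov's inequality, this kind of failure has probability at most $q^{n/2}\exp(2n\varepsilon/(\sqrt q-q))$. Since $\varepsilon\to0$, this is at most $q^{n/4}$ for large $T$. Including the possibility of an infinite depth,
$$\Pr(G^c)\le T\big(2nq^n+q^{n/4}\big)\le1/T.$$

**Blocks and types.** On $G$, let $t_b=2nb+o_b$ be the first cut in window $b$, so that $0\le o_b<n$. Let $W_b$ consist of the actions in $[t_b,t_{b+1})$. Its length is $2n+o_{b+1}-o_b\in(n,3n)$. Since $t_2<5n$ and $t_{B+1}>T-4n$, the blocks $W_2,\dots,W_B$ omit at most $9n$ steps.

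Let the label $S_b$ consist of $o_b$ and the cells of the $k$ actions before $t_b$. Put $\tau_b=(S_b,S_{b+1})$, and discard types that almost surely never occur. There are at most $n^2N_k^{2k}\le K$ types.

**Conditional independence.** Fix a value of $o_b$, and hence of $t_b$. Window $b$ is good with first cut $t_b$ exactly when both of the following hold.

- Every $t\ge t_b$ in the window has $H_t\le\min\{n,t-t_b\}$.
- Every $t<t_b$ in the window has finite depth and has some $t'\in[t,t_b)$ with $H_{t'}>t'-t$.

Indeed, under the first condition, no depth at or after $t_b$ can prevent an earlier time from being a cut.

The two conditions involve disjoint sets of depths. Conditional on $G$ and all offsets, the depth strings before $t_1$ and within the different blocks are therefore independent. The law of the string in block $b$ depends only on $(o_b,o_{b+1})$.

Every time $t$ in block $b$ satisfies $H_t\le t-t_b$. For times in window $b+1$, this follows from $H_t\le n<t-t_b$. The view $I_{t,H_t}$ thus involves only actions inside the block and the cells in $S_b$. Given $G$, the offsets, and all actions before $t_b$, the block $W_b$ has a law $\Phi(\cdot\mid S_b,o_{b+1})$. The kernel $\Phi$ is the same for all $b$.

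Because $W_b$ is longer than $k$, the cells in $S_{b+1}$ are the last $k$ cells of $W_b$. Given $G$, the offsets, and $S_1$, the joint law of the blocks is $\prod_b\Phi(dW_b\mid S_b,o_{b+1})$. Prescribing all labels fixes each factor and restricts each block separately. The conditional law is consequently a product. Its $b$th factor is $\Phi(\cdot\mid S_b,o_{b+1})$ conditioned to end in the cells of $S_{b+1}$. This defines $\Lambda_{\tau_b}$ and proves the first property.

**Density bound.** Suppose $\lambda=\widetilde\Pr(\tau_b=\tau,\tau_{b+1}=\tau')>0$. These types prescribe two deterministic, consecutive time intervals. For measurable sets of words $E$ and $E'$,
$$\lambda\,\Lambda_\tau(E)\,\Lambda_{\tau'}(E')=\widetilde\Pr(\tau_b=\tau,\ \tau_{b+1}=\tau',\ W_b\in E,\ W_{b+1}\in E').$$
Since $\Pr(G)\ge1/2$, the right side is at most twice the unconditional probability that the actions in those intervals lie in $E$ and $E'$. Apply the Markov property and (4) at the start of each interval. This gives
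$$\lambda\,\Lambda_\tau(E)\,\Lambda_{\tau'}(E')\le2K^2Q(E)\,Q(E').$$
Taking either set to contain all words shows that both laws have bounded densities relative to $Q$. Taking suprema of $\Lambda_\tau(E)/Q(E)$ and $\Lambda_{\tau'}(E')/Q(E')$ gives (5). Every retained type belongs to such a pair, because $B\ge2$. ∎

## C The value of the dictionary

Rejection sampling may select entries outside $\mathcal G$. We therefore first bound the reward of arbitrary walks between the two infinite lists, using the same definitions of $f_e$, $|e|$, and $c_e$.

**Lemma C.1** (Walk inequality). *Every finite walk that alternates between the two lists satisfies*
$$\sum_ef_e\le z\sum_e|e|+7\sum_ec_e+18n.$$

*Proof.* Put $\phi_e=f_e-c_e-z|e|$. A closed walk in $\mathcal G$ decomposes into simple cycles, so it has $\sum\phi_e\le0$ by (7). Every edge of $\mathcal G$ has $c_e\le3n$ and hence $\phi_e\ge-6n$. Through $u_1$ and $v_1$, any walk in $\mathcal G$ can be closed with at most three further edges. Every walk in $\mathcal G$ therefore has $\sum\phi_e\le18n$.

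Now suppose the walk has $y$ steps outside $\mathcal G$. Each has $c_e>3n\ge f_e$, and hence $\phi_e\le0$. Removing them leaves at most $y+1$ walks in $\mathcal G$. Thus
$$\sum_e\phi_e\le18n(y+1)\le18n+6\sum_ec_e,$$
which is the claim. ∎

*Proof of Theorem 6.1.* Fix $p\in\Pi_\ell$ and $\mu\in\mathcal D$, and apply Proposition 5.2. The event $G^c$ contributes at most one to the expected total reward. Using (6) on the blocks $W_2,\dots,W_B$ gives
$$\mathbb E^p_\mu\sum_{t<T}r(\mu_t,A_t)\le2+9n+\sum_{b=1}^{B-1}\widetilde{\mathbb E}f(W_b,W_{b+1}).\tag{10}$$

For each type $\tau$, scan each list and accept an entry $w$ with probability $\kappa_\tau^{-1}(d\Lambda_\tau/dQ)(w)$, using independent coins. Call the first accepted entry the *representative* of $\tau$ in that list. It has law $\Lambda_\tau$, and its position is geometric with mean $\kappa_\tau$.

Draw $(\tau_1,\dots,\tau_B)$ from $\widetilde\Pr$, independently of the lists and coins. Let $W'_b$ be the representative of $\tau_b$ in the first list if $b$ is odd, and in the second list if $b$ is even. Let $e_b$ be the step from $W'_b$ to $W'_{b+1}$.

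Given the types, two consecutive representatives come from independent lists. The pair $(W'_b,W'_{b+1})$ therefore has the law of $(W_b,W_{b+1})$ under $\widetilde\Pr$, so
$$\mathbb Ef_{e_b}=\widetilde{\mathbb E}f(W_b,W_{b+1}).$$
Their positions are also conditionally independent. There are at most $K^2$ pairs of types, so (5) gives
$$\mathbb Ec_{e_b}=\frac{3n}M\sum_{\tau,\tau'}\widetilde\Pr(\tau_b=\tau,\tau_{b+1}=\tau')\,\kappa_\tau\kappa_{\tau'}\le\frac{6nK^4}M.$$
There are at most $T/(2n)$ steps, so the expected total toll is at most $3K^4\sqrt T$.

Types determine lengths, so $\sum_b|e_b|\le T$. Apply Lemma C.1, use $z\ge0$, and take expectations:
$$\sum_{b=1}^{B-1}\widetilde{\mathbb E}f(W_b,W_{b+1})\le T\,\mathbb Ez+21K^4\sqrt T+18n.$$
Substitute this into (10). The resulting bound does not depend on $p$ or $\mu$, so it holds for their supremum. ∎

## D Proof of the regret guarantee

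### D.1 Learning the best cycle

*Proof of Proposition 7.1.* Condition on the dictionary.

**Number of episodes.** Each completed episode either raises some count from zero to one or doubles some count. This can happen at most $1+\log_2T$ times per edge. The number of episodes is thus at most
$$1+2M(1+\log M)(1+\log_2T).$$

**Confidence bounds.** Fix an edge $e$ and an integer $x\le T$. Whether an interaction belongs to one of the first $x$ recorded traversals of $e$ is known before its reward is drawn. There are at most $3nx$ such interactions. Each noise term $R_t-r(\mu_t,A_t)$ has conditional mean zero and conditional range of length one.

By the Azuma–Hoeffding inequality, the sum of these noise terms exceeds $2n\sqrt x$ in absolute value with probability at most $2e^{-8n/3}$. A union bound over $e$ and $x$ gives failure probability at most $1/T$ for large $T$.

Every recorded traversal immediately follows the word at the tail of its edge. For the first traversal of an episode, the lead-in ensures this. Hence (6) bounds the bias of each traversal by $1/T\le n/\sqrt x$. Outside the failure event, every episode therefore starts with
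$$f_e\le U_e\le f_e+\frac{6n}{\sqrt{\max\{1,x_e\}}}\qquad\text{for all }e.\tag{11}$$
For an unvisited edge, (11) follows from $U_e=3n$.

**Completed laps.** Assume (11), and first suppose $z>0$. By optimism, the selected cycle satisfies $\sum_{e\in\mathcal C}(U_e-c_e)\ge z\sum_{e\in\mathcal C}|e|$. Each completed lap therefore has
$$\sum_{e\in\mathcal C}(z|e|-f_e)\le\sum_{e\in\mathcal C}\left(\frac{6n}{\sqrt{\max\{1,x_e\}}}-c_e\right),$$
where the counts are taken at the start of the episode.

By line 4, the $x$th traversal of $e$ occurs in an episode that starts with $\max\{1,x_e\}\ge x/2$. Suppose $e$ joins positions $i$ and $j$ and is traversed $X$ times in completed laps. Its total contribution to the right side is at most
$$\sum_{x=1}^X6n\sqrt{2/x}-c_eX\le12\sqrt2\,n\sqrt X-c_eX\le\frac{72n^2}{c_e}=\frac{24nM}{ij}.$$
Summing over edges bounds the total of $z|e|-f_e$ over completed laps by $48nM(1+\log M)^2$. If $z=0$, that total is nonpositive and the same bound holds.

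**Remaining interactions.** Each lead-in uses at most $3n$ steps. The last, incomplete lap uses at most $6nM$ steps. Each of these steps contributes at most one to $Tz-\sum_tr(\mu_t,A_t)$. Replacing each $f_e$ by the actual mean reward costs at most $T\eta\le1$ in total. The failure event contributes at most one in expectation. Adding these terms and using $\mathbb ER_t=\mathbb Er(\mu_t,A_t)$ proves the proposition. ∎

### D.2 Combining the bounds

*Proof of Theorem 7.2.* For large $T$, average Proposition 7.1 over the dictionary and add Theorem 6.1:
$$\mathbb E\,\mathrm{Reg}_T(\ell)\le21K^4\sqrt T+29n+O\big(n\sqrt T\log^2T\big).$$
Lemma 4.2 gives $\log K=O(\psi(T))$, and (3) gives $\log\log T=O(\psi(T))$. This proves the bound for large $T$. For the finitely many remaining horizons, use $\mathrm{Reg}_T(\ell)\le T$ and increase $C$. ∎

## E Proofs of the lower bounds

### E.1 A population that records past actions

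Label the actions $0,\dots,\mathsf A-1$. An individual outcome is an infinite history of actions. Two histories are at distance $q^i$ if they agree on their $i$ most recent actions and differ on the one before. Populations are point masses at histories, and $F$ appends the current action. With $d=W_1$, this gives $D=L_a=1$ and contraction factor $q$. Fix any initial history.

Rewards are Bernoulli. Suppose their mean depends only on the current action and the last $L$ actions, and ranges over an interval of length at most $q^L$. Then $L_r=1$ is valid. The population is a known function of the actions, so observing it gives no extra information.

We use the standard change-of-measure method for bandits (Lattimore and Szepesvári, 2020). The divergence between two interaction laws is the expected sum of the one-step reward divergences. Pinsker's inequality then gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

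**Lemma E.1** (Disjoint patterns). *Let $(E_\sigma)_{\sigma\in\Sigma}$ be disjoint sets of words of length $L\le T/32$, with $|\Sigma|\ge32$. Suppose*
$$\Delta:=\tfrac18\sqrt{|\Sigma|/T}\le\min\{q^L,1/4\}.$$
*In environment $\sigma$, let the mean reward be $1/2+\Delta$ if the last $L$ actions lie in $E_\sigma$, and $1/2$ otherwise. Suppose that, under comparator $\sigma$, the last $L$ actions lie in $E_\sigma$ with probability at least $1/2$ at every time $t\ge L$. Then every learner has expected regret at least $\sqrt{|\Sigma|T}/32$ against comparator $\sigma$ in some environment $\sigma$.*

*Proof.* Let $X_\sigma$ count the times at which the learner's last $L$ actions lie in $E_\sigma$. Let $P_0$ be the interaction law when all mean rewards are $1/2$. Disjointness gives some $\sigma$ with $\mathbb E_0X_\sigma\le T/|\Sigma|$.

Each counted time contributes divergence $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. Hence $\mathrm{KL}(P_0\|P_\sigma)\le1/16$, and
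$$\mathbb E_\sigma X_\sigma\le T/32+T/\sqrt{32}.$$
The comparator's expected count is at least $(T-L)/2\ge31T/64$. The two counts differ by at least $T/4$, so the regret is at least $\Delta T/4$. ∎

### E.2 Sharpness of the exponent

*Proof of Theorem 8.1.* Fix an integer $j\ge1$ with $\gamma j/(j+1)>\gamma'$, and set $\ell=2q^{-j}$. Let $L=\lfloor\log T/(4\log(1/q))\rfloor$, so that $q^L\ge T^{-1/4}$. In this proof, $k$ is the largest multiple of $j+1$ satisfying
$$(k+1)\left\lceil(\mathsf A/q)^{k+1}\log(2\mathsf A^k)\right\rceil\le L.\tag{12}$$
Then $(\mathsf A/q)^k=L^{1-o(1)}$.

**Trigger words.** Let $\mathcal U$ contain the words of length $k$ built from groups of $j+1$ actions as follows. Each group starts with action $1$. The last group ends with $j$ zeros, and all other entries are arbitrary. No such word contains $j+1$ consecutive zeros. Their number is
$$|\mathcal U|=\mathsf A^{jk/(j+1)-j}=L^{\gamma j/(j+1)-o(1)}.$$

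**Comparators.** For each subset $\sigma\subseteq\mathcal U$, define a policy that plays action $0$ with probability

- $1/\mathsf A$, if the last $j$ actions are not all zero;
- $q^k/\mathsf A$, if the last $k$ actions form a word in $\sigma$;
- $0$, otherwise.

The other actions share the remaining probability equally.

All densities lie in $[0,2]$. Histories that differ within their last $j$ actions are at distance at least $q^j$. Histories that agree there but differ within their last $k$ actions are at distance at least $q^k$, and their densities differ by at most $q^k$. Histories that agree on their last $k$ actions have equal densities. Hence the policy belongs to $\Pi_\ell$.

**Patterns.** Let $E_\sigma$ contain the words $w$ of length $L$ such that
$$\{u\in\mathcal U:\ u0\text{ occurs as a consecutive subword of }w\}=\sigma.$$
These sets are disjoint. Comparator $\sigma$ never plays $u0$ for $u\in\mathcal U\setminus\sigma$.

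If $u\in\sigma$, then from any history, each successive letter of $u$ has probability at least $1/\mathsf A$. Thus $u0$ is played next with probability at least $(q/\mathsf A)^{k+1}$. Divide a window of length $L$ into disjoint segments of length $k+1$. By (12), the probability that none equals $u0$ is at most $1/(2\mathsf A^k)$. A union bound over $u\in\sigma$ shows that the window lies in $E_\sigma$ with probability at least $1/2$.

We have $|\Sigma|=2^{|\mathcal U|}=T^{o(1)}$, so the hypotheses of Lemma E.1 hold for sufficiently large $T$. The expected regret is at least
$$\sqrt T\,2^{|\mathcal U|/2}/32\ge\sqrt T\exp\big((\log T)^{\gamma'}\big).\qquad∎$$

### E.3 Unrestricted schedules

*Proof of Proposition 8.2.* Take the largest $L$ with $(\mathsf A/q^2)^L\le T$. Then $\mathsf A^L=\Omega(T^{\beta/(\beta+2)})$. Let the sets $E_\sigma$ be the classes of words of length $L$ under cyclic rotation. Their number lies between $\mathsf A^L/L$ and $\mathsf A^L$, so $\Delta\le q^L/8$.

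Repeating one word of a class keeps the last $L$ actions in that class at all times $t\ge L$. Lemma E.1 gives regret at least $\sqrt{\mathsf A^LT/L}/32$, which is the stated bound. ∎

### E.4 Identifying a policy

*Proof of Theorem 8.3.* Fix $\epsilon\in(0,1)$, and take the smallest $L$ with $\mathsf A^L\ge T^{1+\epsilon}$. Put $\Delta=q^L/4$, which has order $T^{-(1+\epsilon)/\beta}$.

**Words that no policy plays often.** Apply Lemma 4.1 with $h=L$ and the largest $k$ such that $\mathsf A^{k+1}\le\sqrt L$. Its coverage constant is $K'=e^{o(L)}=T^{o(1)}$. The set
$$\mathcal U=\{u\in\mathcal A^L:\ Q_{k,L}(\{u\})\le2\mathsf A^{-L}\}$$
contains at least half of all words. From any history, every policy in $\Pi_\ell$ plays a given $u\in\mathcal U$ next with probability at most $\bar\omega:=2K'\mathsf A^{-L}$.

**Environments.** Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi(a)=0$ for other actions. For $\sigma\in\{-1,1\}^{\mathcal U}$, the mean reward is $1/2+\Delta\sigma_u\chi(a)$ when the last $L$ actions form $u\in\mathcal U$. Otherwise it is $1/2$.

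Consider the policy with density $1+q^L\sigma_u\chi(a)$ after $u\in\mathcal U$, and density one otherwise. It belongs to $\Pi_2$. At each time $t\ge L$, its last $L$ actions lie in $\mathcal U$ with probability at least $\frac12(1-q^L)^L\ge\frac14$. On that event, its expected reward exceeds $1/2$ by $8\Delta^2/\mathsf A$. Its expected reward is never below $1/2$. For sufficiently large $T$,
$$\sup_{p\in\Pi_\ell}J_T(p)\ge\frac12+\frac{\Delta^2}{\mathsf A}.\tag{13}$$

**The learner's output.** For $p\in\Pi_\ell$ and $u\in\mathcal U$, define
$$\omega_u(p)=\frac1T\sum_{t=L}^{T-1}\mathbb E^p_{\mu_0}\big[\mathbf 1\{(A_{t-L},\dots,A_{t-1})=u\}\,\chi(A_t)\big].$$
This quantity does not depend on $\sigma$, and $|\omega_u(p)|\le\bar\omega$. In environment $\sigma$,
$$J_T(p)\le\frac12+\frac{\Delta L}T+\Delta\sum_{u\in\mathcal U}\sigma_u\omega_u(p).\tag{14}$$

Let $\sigma^u$ be $\sigma$ with coordinate $u$ reversed. Let $X_u$ count the times at which the learner's last $L$ actions form $u$. The divergence between Bernoulli laws with means $1/2\pm\Delta$ is at most $32\Delta^2$, so
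$$\mathrm{TV}(P_\sigma,P_{\sigma^u})\le4\Delta\sqrt{\mathbb E_\sigma X_u}.$$

Average over a uniform $\sigma$, pairing $\sigma$ with $\sigma^u$ as in Assouad's method. Using $\sum_uX_u\le T$ and the Cauchy–Schwarz inequality,
$$\operatorname*{avg}_\sigma\sum_u\sigma_u\,\mathbb E_\sigma\omega_u(\hat p)\le\bar\omega\operatorname*{avg}_\sigma\sum_u\mathrm{TV}(P_\sigma,P_{\sigma^u})\le4\Delta\bar\omega\sqrt{\mathsf A^LT}\le8\Delta K'T^{-\epsilon/2}=o(\Delta).$$
Also $L/T=o(\Delta)$, because $(1+\epsilon)/\beta<1$. By (14), the average of $\mathbb E_\sigma J_T(\hat p)$ over environments is at most $1/2+o(\Delta^2)$.

Comparison with (13) gives an environment with expected gap at least $\Delta^2/(2\mathsf A)=\Omega(T^{-2(1+\epsilon)/\beta})$. Since $\epsilon$ can be arbitrarily small, the theorem follows. ∎
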